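# Robustly Perfect Explanations under Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many numbers an explanation of a data generating process must contain for an ambiguity-averse decision maker to choose an exactly optimal lottery over $M$ actions. With $k$ linearly independent priors, every Lipschitz explanation needs at least $k(M-1)$ numbers. With two actions the minimum is exactly $2k-1$, which an affine explanation attains. For a Rawlsian, or a decision maker with a relative-entropy ball of priors, no finite Lipschitz explanation suffices. Yet for every set of priors, $15M-23$ numbers that are Hölder continuous in outcomes do suffice, and the linear dependence on $M$ is optimal.

**JEL classification:** C50, C65, D81

**Keywords:** ambiguity aversion, explanations, maxmin, sufficient statistics

## 1 Introduction

A policymaker who cares about average outcomes can choose among $M$ programs after hearing $M$ averages. A policymaker who cares about the worst-off group has a harder problem, since a lottery over programs may protect every group better than any one program does. How much must she be told?

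Yang, Yoder and Zentefis (2026), henceforth YYZ, study reports of this kind, which they call explanations of a data generating process (DGP). An explanation is *robustly perfect* if the decision maker (DM) does as well with it as she would with the DGP itself. YYZ show that the mean is robustly perfect for a utilitarian who cannot condition on covariates. Under ambiguity aversion, they show that short affine explanations are useless, and that nonlinear *certificates*, which report each action's worst expected payoff, are useful but imperfect. This leaves open whether a better nonlinear explanation could be perfect.

Some regularity is needed to make the question meaningful, because one could simply report an optimal policy. That report jumps under arbitrarily small changes in outcomes, unlike a mean or a certificate. We show that, when the DM cannot condition on covariates, the answer depends on how much continuity is required.

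Lipschitz explanations, a class that includes means, regressions and certificates, can do little more than list the payoff table. With $k$ linearly independent priors, the table can be reported in $kM-1$ numbers, and every robustly perfect Lipschitz explanation needs at least $k(M-1)$ (Theorem 1). With two actions, not even one number can be saved (Theorem 2). For Rawlsian preferences, and for arbitrarily small relative-entropy, total-variation or Wasserstein balls of priors, no finite number is enough (Corollary 1).

Our main result is that the dependence on the priors disappears under a weaker modulus of continuity. For every set of priors, there is a robustly perfect explanation with $15M-23$ numbers that is Hölder continuous with exponent $1/10$ (Theorem 3). With two actions, seven numbers determine an exactly optimal lottery against any number of priors. The construction does not rely on an exact reading of the report: an error of size $\sigma$ costs $O(\sigma^{1/3})$ when outcomes are bounded and the DM knows $\sigma$.

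**Outline** Section 2 gives the setting. Section 3 presents the lower bounds and Section 4 the construction. Section 5 discusses the results, Section 6 reviews related work, and Section 7 concludes. Proofs follow the references.

## 2 Setting

We use the model of YYZ.

**Actions and Data Generating Processes** The DM has a set $A$ of $M\ge2$ actions. A DGP is a pair $f=(X,Y)$. The covariate process $X:[0,1]\to\mathcal X$ is continuous and onto a compact convex set with nonempty interior in $\mathbb R^K$. The outcome process $Y:[0,1]\to\mathbb R^M$ is bounded and Borel. The set of all DGPs is $F$, and $\|Y\|=\sup_{\omega,a}|Y_a(\omega)|$. The population distribution $\mu_0$ on $[0,1]$ has full support.

**Decision Problems** The DM has a nonempty set of priors $\mathcal M\subseteq\Delta([0,1])$. In an *untargeted* problem she chooses $\pi\in\Delta(A)$ and obtains
$$U_{\mathcal M}(f,\pi)=\inf_{\mu\in\mathcal M}\mathbb E_\mu[\pi\cdot Y].$$
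In a *targeted* problem she chooses a Borel map $\pi:\mathcal X\to\Delta(A)$, and $\pi(X)$ replaces $\pi$ in this formula. She is *utilitarian* if $\mathcal M=\{\mu_0\}$ and *Rawlsian* if $\mathcal M$ consists of all point masses. Her *loss* from $\pi$ at $f$ is $\sup_{\pi'}U_{\mathcal M}(f,\pi')-U_{\mathcal M}(f,\pi)$.

**Explainers** An *explainer of length* $n\ge1$ is a map $\Gamma:F\to\mathbb R^n$. It is *robustly perfect* if there is a decision rule $\alpha$, mapping reports to policies, such that $\alpha(\Gamma(f))$ has zero loss at every $f\in F$. We impose no regularity on $\alpha$.

We call $\Gamma$ *continuous* if $Y\mapsto\Gamma(X,Y)$ is continuous in $\|\cdot\|$ for each $X$. For $\beta\in(0,1]$, we call it *$\beta$-Hölder* if each of these maps is locally Hölder with exponent $\beta$, and *Lipschitz* if $\beta=1$.

**Example 1 (Treatment across Groups).** A population consists of $k$ disjoint groups, and $\mu_i$ is the distribution of group $i$. A policymaker chooses one treatment probability for everyone, to maximize the mean outcome of the worst-off group. She is the maximizing player in a $2\times k$ zero-sum game whose entries she does not know.

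## 3 Lipschitz Explanations

There is an obvious robustly perfect explainer when $\dim\mathcal M=k-1$ is finite. Choose priors $\mu_1,\dots,\mu_k$ that affinely span $\mathcal M$, and report the differences $\mathbb E_{\mu_i}[Y_a]-\mathbb E_{\mu_1}[Y_1]$. This *table explainer* is affine in $Y$ and has length $kM-1$. It determines $U_{\mathcal M}(f,\cdot)$ up to a constant.

### 3.1 The Depth of a Set of Priors

Our lower bounds depend on how many ties can be nested inside one another. The *depth* of $\mathcal M$ is the supremum of the $k$ for which there are priors $\mu_1,\dots,\mu_k\in\mathcal M$ and bounded Borel functions $h_1,\dots,h_k$ with
$$\mathbb E_\mu[h_j]\ge0\ \text{ for all }\mu\in\mathcal M,\qquad \mathbb E_{\mu_j}[h_j]=1,\qquad \mathbb E_{\mu_j}[h_i]=0\ \text{ for }i<j.\tag{1}$$
Each prior thus disregards the outcomes through which the earlier ones act.

**Proposition 1.** *A finite set of priors, or its convex hull, has depth $\dim\mathcal M+1$. The following sets have infinite depth:*

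*(i) the Rawlsian set, and each contamination set $(1-\varepsilon)\mu_0+\varepsilon\Delta([0,1])$ with $\varepsilon\in(0,1]$;*

*(ii) each ball of positive radius around $\mu_0$ in relative entropy $\mathrm{KL}(\cdot\,\|\,\mu_0)$, total variation or Wasserstein distance.*

### 3.2 Lower Bounds

**Theorem 1 (Lipschitz Explanations Must Be Long).** *In an untargeted problem, suppose $\mathcal M$ has depth at least $k$. If a robustly perfect explainer of length $n$ is Lipschitz, or more generally $\beta$-Hölder with $\beta>1-1/n$, then*
$$n\ge k(M-1).$$

For finite sets of priors, the table explainer is therefore within a factor $M/(M-1)$ of the shortest Lipschitz one.

Intuitively, start from a DGP at which a whole region of policies is optimal. A tiny change in outcomes under one more prior can break this tie in any direction. Opposite directions call for different policies, so the report must respond in $M-1$ dimensions. Because the change is tiny, it cannot erase what the report already encodes. A smaller region of ties survives, and we repeat the argument inside it. Regularity is used to restrict attention to DGPs with nearly the same ties without losing the dimensions already found.

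**Corollary 1.** *In an untargeted problem in which $\mathcal M$ has infinite depth, no Lipschitz explainer is robustly perfect. For $\beta<1$, a robustly perfect $\beta$-Hölder explainer has length at least $1/(1-\beta)$.*

Thus no finite list of certificates, for pure or mixed policies, can make the explanation of YYZ perfect for a Rawlsian. With two actions we can find the minimal length exactly.

**Theorem 2 (With Two Actions, the Table Is Shortest).** *In an untargeted problem with $M=2$, suppose $\mathcal M$ consists of $k$ linearly independent priors, or is their convex hull. Then the minimal length of a robustly perfect Lipschitz explainer is $2k-1$.*

The proof finds two new dimensions for each prior after the first. Either the report already determines the interval of ties to first order, in which case it carries a spare dimension, or it does not. In the second case the next prior can force it to reveal the missing endpoint.

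## 4 Hölder Explanations

### 4.1 Untargeted Decision Problems

**Theorem 3 (Short Hölder Explanations Are Robustly Perfect).** *In an untargeted problem with any set of priors, there is an explainer $\Gamma$ of length $15M-23$ with the following properties, where $C$ depends only on $M$.*

*(i) $\Gamma$ is robustly perfect.*

*(ii) $|\Gamma(X,Y)-\Gamma(X',Y')|\le C\|Y-Y'\|^{1/10}$ for all pairs of DGPs.*

*(iii) For each $\sigma>0$ there is a rule $\alpha_\sigma$ such that, whenever $|z-\Gamma(f)|\le\sigma$, the loss from $\alpha_\sigma(z)$ at $f=(X,Y)$ is at most $C(1+\|Y\|)\sigma^{1/3}$.*

*No continuous explainer of length less than $M-1$ is robustly perfect.*

It is easy to report an approximately optimal policy continuously. The difficulty is that such policies, chosen for smaller and smaller tolerances, cannot converge uniformly. If we record each in finer digits than the last, every round adds $M-1$ dimensions to the report.

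The construction prevents this growth by guessing. The fine digits of some bookkeeping coordinates propose a policy. If the proposal is good enough, we adopt it. Otherwise we replace it.

To see why this helps, fix a policy $\pi$ and consider the DGPs for which it is optimal. When the proposal is close to $\pi$ it is adopted, so $\pi$ itself tells us the result of the round. When it is not, the bookkeeping coordinates must avoid a fine grid associated with $\pi$. This leaves at least $M-1$ of them free to store the result. Either way, no new dimension is needed. Two sets of bookkeeping coordinates alternate in this role, and the reports converge.

**Example 1 revisited.** With one hundred groups, a robustly perfect Lipschitz explanation needs 199 numbers. A Hölder explanation needs at most seven, whatever the number of groups.

The proof uses only that the DM's payoff is concave and Lipschitz in her policy. It gives a single Hölder map from the normalized concave functions on an $m$-simplex to $\mathbb R^{15m-8}$ whose value determines an exact maximizer.

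### 4.2 Targeted Decision Problems

The restriction to untargeted problems cannot be dropped. A standard antipodal argument gives the following.

**Proposition 2.** *In a targeted problem, suppose each nonempty open subset of $[0,1]$ has positive probability under some prior in $\mathcal M$. Then for every continuous explainer and every decision rule, the loss is unbounded on $F$.*

The hypothesis holds for utilitarians and Rawlsians. In particular, the asymptotic perfection of augmented least squares (YYZ, Theorem 4) is not attained at finite length by any continuous explainer.

## 5 Discussion

Table I collects the results for untargeted problems.

| Explainer | $k$ linearly independent priors | Priors of infinite depth |
|---|---|---|
| Lipschitz, $M=2$ | exactly $2k-1$ | none exists |
| Lipschitz, any $M$ | between $k(M-1)$ and $kM-1$ | none exists |
| Continuous, or $1/10$-Hölder | between $M-1$ and $15M-23$ | between $M-1$ and $15M-23$ |

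**Table I:** Minimal length of a robustly perfect explainer.

The lower bounds of Section 3 concern exact optimality. For any fixed $\varepsilon>0$, Lemma 3 below gives a Lipschitz explainer of length $M-1$ with loss at most $\varepsilon(1+\|Y\|)$. What a short Lipschitz report cannot do is serve every tolerance at once. The report of Theorem 3 does, because the DM can improve her decision by reading more digits.

That report is not one we would hand to a policymaker. Its role is to show that the number of reported coordinates, even together with Hölder continuity, does not capture the complexity that ambiguity adds. An impossibility theorem for robust perfection in untargeted problems needs a stronger regularity assumption, such as the one in Theorem 1.

## 6 Related Literature

The model and the notion of robust perfection are due to YYZ, and the preferences to Gilboa and Schmeidler (1989). Theorem 7 of YYZ shows that affine explainers of dimension at most $\dim\mathcal M$ are useless. Our lower bounds address perfection rather than usefulness, and apply to all Lipschitz explainers.

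The closest other work asks how many *linear* observations determine an exact solution. Bennouna et al. (2026) characterize sufficient sets of linear measurements for linear programs with uncertain costs. Fearnley et al. (2015) and Hadiji et al. (2023) prove lower bounds for finding an exact equilibrium of a zero-sum game from adaptive queries of entries and of expected payoffs, respectively. Our observations are nonadaptive but may be nonlinear, and need only determine one player's strategy. Theorem 3 shows that Hölder observations escape any lower bound that grows with the opponent's number of strategies.

Lower bounds on the dimension of regular messages go back to Mount and Reiter (1974). For nonadaptive continuous measurements, the usual tool is the Borsuk–Ulam theorem (DeVore, Howard and Micchelli 1989), and Proposition 2 is an application of that method. Krieg, Novak and Ullrich (2024) show that adaptivity circumvents it: logarithmically many continuous measurements recover a vector to any preset accuracy. Theorem 3 uses no adaptivity and gives an exact answer, by exploiting the freedom to choose among tied policies.

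The contrast between our two sets of results resembles that between Kolmogorov's (1957) superposition theorem and Vitushkin's (1954) obstruction for smooth functions. A similar contrast holds for sufficient statistics (Denny 1964; Hipp 1974). The construction borrows shifted grids from Kolmogorov, an error-correcting device from Reed and Solomon (1960), and nerve maps and general position from dimension theory (Hurewicz and Wallman 1941). Continuous approximate selections are classical (Cellina 1969). To our knowledge, the guessing step that keeps the dimension bounded, and the resulting exact statement, are new.

## 7 Conclusion

In untargeted problems, an ambiguity-averse DM can be given a robustly perfect Hölder explanation whose length is proportional to her number of actions. A Lipschitz one must also grow with the depth of her set of priors.

Two gaps remain. For $M\ge3$, we do not know where between $k(M-1)$ and $kM-1$ the minimal Lipschitz length lies. We also do not know whether longer reports can bring the Hölder exponent close to one for a Rawlsian, as Corollary 1 would allow. We have not optimized the constants in Theorem 3.

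## Proofs

Let $m=M-1$, and identify $\Delta(A)$ with $D=\{\pi\in\mathbb R^m_+:\sum_i\pi_i\le1\}$. Vectors in $\mathbb R^M$ then correspond to affine functions on $D$.

We use the Brouwer degree $\deg(\Phi,R,y)$ of a continuous map $\Phi$ from a box $R\subset\mathbb R^d$ to $\mathbb R^d$, defined for $y\notin\Phi(\partial R)$ (Deimling 1985, Chapter 1). It is locally constant in $y$, additive over subdivisions whose walls avoid $\Phi^{-1}(y)$, and invariant under homotopies that avoid $y$ on $\partial R$. It is unchanged by taking a product with an identity map. If it is nonzero, $\Phi(R)$ contains a neighborhood of $y$. We also use the following fact.

**(Rank)** *Let $R\subset\mathbb R^d$ be a box, and let $J:R\to\mathbb R^n$ and $\Psi:\mathbb R^n\to\mathbb R^d$ be Lipschitz. If $\Psi(J(R))$ has positive measure, then the derivative $J'$ exists and is injective on a set of positive measure.*

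Indeed, by the area formula, $\Psi\circ J$ has nonzero Jacobian on a set of positive measure, and by Rademacher's theorem $J$ is differentiable almost everywhere (Evans and Gariepy 1992, Chapter 3). Any direction in the kernel of $J'$ is in the kernel of $(\Psi\circ J)'$.

**Proof of Proposition 1** Suppose $\operatorname{conv}\mathcal M$ is a polytope of dimension $k-1$. Take faces $\operatorname{conv}\mathcal M=F_1\supsetneq\dots\supsetneq F_k\supsetneq F_{k+1}=\emptyset$, and a vertex $\mu_j\in F_j\setminus F_{j+1}$ for each $j$. There is an affine functional that is nonnegative on $F_1$, vanishes on $F_{j+1}$ and equals one at $\mu_j$. It has the form $\mu\mapsto\mathbb E_\mu[h_j]$, because bounded Borel functions separate signed measures. This gives (1). Conversely, (1) makes the $\mu_j$ linearly independent, so the depth is at most $\dim\mathcal M+1$.

For (i), choose distinct points $\omega_j$ that are not atoms of $\mu_0$. Put $\mu_j=(1-\varepsilon)\mu_0+\varepsilon\delta_{\omega_j}$ and $h_j=\mathbf 1_{\{\omega_j\}}/\varepsilon$, with $\varepsilon=1$ in the Rawlsian case.

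For (ii), choose disjoint nonempty open intervals $E_1,\dots,E_k$ close to a non-atom, so that their total $\mu_0$-mass is as small as we like. Let $\mu_j$ be $\mu_0$ conditioned on the complement of $\bigcup_{i<j}E_i$. It lies in the ball, and $\mu_j(E_j)>0$ by full support. Put $h_j=\mathbf 1_{E_j}/\mu_j(E_j)$. ∎

For the lower bounds, fix a continuous robustly perfect $\Gamma$ with rule $\alpha$, a covariate process $X$, and priors and functions satisfying (1). For $0\le j\le k$ and a tuple $a=(a_1,\dots,a_j)$ of affine functions on $D$, write
$$\Gamma_j(a)=\Gamma\Big(X,\sum_{i\le j}h_ia_i\Big).$$
Note that $\Gamma_{j+1}(a,0)=\Gamma_j(a)$. Let $W_j$ be the open set of tuples whose members are all strictly positive at some common interior point of $D$.

**Lemma 1.** *If $j\ge1$ and $a\in W_j$, then $a_j(\alpha(\Gamma_j(a)))\ge0$.*

*Proof.* By (1), a policy at which all the $a_i$ are positive has nonnegative payoff. The payoff of any $\pi$ is at most its expectation under $\mu_j$, which is $a_j(\pi)$. ∎

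**Lemma 2.** *Let $j<k$, and let $w\mapsto a(w)$ be a Lipschitz map from a box $R\subset\mathbb R^d$ to $j$-tuples. Suppose every $a_i(w)$ is positive on a closed ball of radius $2\kappa$ around $\pi_0$, contained in the interior of $D$. Suppose $L:\mathbb R^n\to\mathbb R^d$ is Lipschitz and $\deg(L\circ\Gamma_j\circ a,R,y)\ne0$. For $v\in\mathbb R^m$, put*
$$a^v(\pi)=v\cdot(\pi-\pi_0)-\kappa|v|.$$
*Then there are $\eta>0$ and a Lipschitz $\psi:\mathbb R^n\to\mathbb R^m$ such that*
$$\Phi(w,v)=(L,\psi)\big(\Gamma_{j+1}(a(w),a^v)\big)$$
*has nonzero degree on $R\times[-\eta,\eta]^m$ at $(y,0)$. For $j=d=0$, the same holds with $w$, $L$ and $y$ omitted.*

*Proof.* Write $J(w,v)=\Gamma_{j+1}(a(w),a^v)$. Choose $\eta$ so small that, on the box, $|L(J(w,v))-L(J(w,0))|$ is less than the distance from $y$ to $L(J(\partial R,0))$.

For $v\ne0$, all $j+1$ functions are positive at $\pi_0+2\kappa v/|v|$. By Lemma 1,
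$$v\cdot\big(\alpha(J(w,v))-\pi_0\big)\ge\kappa|v|>0.$$
Let $Z=R\times\partial[-\eta,\eta]^m$. For $z\in J(Z)$, the vector $\alpha(z)-\pi_0$ has positive inner product with $v$ for every $(w,v)\in Z$ with $J(w,v)=z$. By compactness, the same vector works whenever $(w,v)\in Z$ and $J(w,v)$ is near $z$. A finite Lipschitz partition of unity therefore gives $\psi$ with $v\cdot\psi(J(w,v))>0$ on $Z$.

The straight-line homotopy from $\Phi$ to $(w,v)\mapsto(L(J(w,0)),v)$ avoids $(y,0)$ on the boundary. The latter map has the assumed nonzero degree. ∎

**Proof of Theorem 1 (Lipschitz Explanations Must Be Long)** We show by induction that the hypotheses of Lemma 2 can be met with $d=jm$, for $j=0,\dots,k-1$. For $j=0$, any ball in the interior of $D$ will do.

Given the hypotheses at $j$, Lemma 2 provides a map $\Phi$ of nonzero degree on a box $R'\subset\mathbb R^{d'}$, where $d'=(j+1)m$. Hence the Lipschitz map $(L,\psi):\mathbb R^n\to\mathbb R^{d'}$ has an image with interior, and so $n\ge d'$. If $j+1=k$, we are done.

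Otherwise, note that $\Phi$ is $\beta$-Hölder with $\beta>1-1/n\ge1-1/d'$. The image of any hyperplane section of $R'$ has Hausdorff dimension at most $(d'-1)/\beta<d'$, so it is null. Repeated bisection of $R'$ in all coordinates uses countably many hyperplanes, including $\{v_1=0\}$. Choose $y'$ outside all their images and close enough to $(y,0)$ that $\deg(\Phi,R',y')\ne0$.

By additivity, there is a nested sequence of bisection boxes on which $\Phi$ has nonzero degree at $y'$. They shrink to a point $(w^*,v^*)$ with $\Phi(w^*,v^*)=y'$. Thus $v^*\ne0$, and $(a(w^*),a^{v^*})\in W_{j+1}$. On a sufficiently small box of the sequence, all $j+1$ functions are positive on a common ball. This box and the map $(L,\psi)$ satisfy the hypotheses at $j+1$. ∎

**Proof of Corollary 1** Apply Theorem 1 with $k>n$. It follows that $\beta\le1-1/n$. ∎

**Proof of Theorem 2 (With Two Actions, the Table Is Shortest)** The table explainer has length $2k-1$. For the lower bound, let $\Gamma$ be Lipschitz and robustly perfect. Choose the $h_i$ with $\mathbb E_{\mu_j}[h_i]=\mathbf 1_{i=j}$. Now $D=[0,1]$ and $W_j\subset\mathbb R^{2j}$. The argument of Lemma 1 shows that for $a\in W_j$,
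$$\alpha(\Gamma_j(a))\in I(a):=\{\pi\in[0,1]:a_i(\pi)\ge0\text{ for all }i\le j\}.$$
Call $i$ *binding* at $a$ if $a_i$ is nonconstant and has a root $z_i(a)\in(0,1)$ at which all the other members of $a$ are positive. We prove the following for $1\le j\le k$. The case $j=k$ gives $n\ge2k-1$.

$(P_j)$ *There are a point $a^*\in W_j$ at which $\Gamma_j$ is differentiable, and an index $i$ binding at $a^*$, such that the derivative of $(\Gamma_j,z_i)$ at $a^*$ is injective.*

Let $0\le j<k$, and assume $(P_j)$ if $j\ge1$. We prove $(P_{j+1})$.

*Case 1: $j=0$, or $\Gamma_j'$ is injective at some point of $W_j$.* Let $L$ be a left inverse of this derivative. Then $L\circ\Gamma_j$ has degree one, at the image of that point, on a small box $R$ around it. We may take $R$ so small that all members of all tuples in $R$ are positive on a common interval around some $\pi_0$.

For $v\ne0$ and small $\kappa>0$, the variables $(a,v,\kappa)$ are smooth local coordinates for $(a,a^v)$. By the theorems of Rademacher and Fubini, we can fix $\kappa$ so that $\Gamma_{j+1}$ is differentiable, in all variables, at almost every $(a,v)$. By Lemma 2 and (Rank), at one such point with $v\ne0$ its derivative in $(a,v)$ is injective. There, index $j+1$ is binding with root $\pi_0\pm\kappa$. This proves $(P_{j+1})$.

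*Case 2: $j\ge1$ and $\Gamma_j'$ is injective nowhere in $W_j$.* Take $a^*$ and $i$ from $(P_j)$, and put $z^*=z_i(a^*)$. By symmetry, assume $a_i^*$ is increasing. The derivative $\Gamma_j'(a^*)$ has rank $2j-1$. Choose an affine $L:\mathbb R^n\to\mathbb R^{2j-1}$ that vanishes at $\Gamma_j(a^*)$ and whose linear part is injective on the range of this derivative. Put
$$w=(L\circ\Gamma_j)'(a^*)(a-a^*),\qquad \tau=z_i(a)-z^*.$$
By $(P_j)$, $q=(w,\tau)$ is a smooth coordinate system near $a^*$, and $L\circ\Gamma_j=w+o(|q|)$.

Choose $\varepsilon$ so small that the following hold on $R=[-\varepsilon,\varepsilon]^{2j}$: $|L\circ\Gamma_j-w|_\infty<\varepsilon/4$; $a_i$ is increasing; and the other members of $a$ are positive on $[z^*-2\varepsilon,z^*+2\varepsilon]\subset(0,1)$. For $\kappa\in(0,\varepsilon/4)$ and $\lambda\ge0$, put
$$a_{j+1}(\pi)=\lambda(z^*+\tau+\kappa-\pi).$$
For $\lambda>0$, the variables $(q,\lambda,\kappa)$ are smooth local coordinates on $W_{j+1}$. Moreover $I=[z^*+\tau,z^*+\tau+\kappa]$, and both $i$ and $j+1$ are binding.

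Fix $\kappa$ so that $\Gamma_{j+1}$ is differentiable, in all variables, at almost every $(q,\lambda)$. Write $J(q,\lambda)$ for its value. Choose $\lambda_0>0$ with $|L\circ J-w|_\infty<\varepsilon/4$ on $R\times[0,\lambda_0]$. Since disjoint intervals $I$ require different reports,
$$J(w,\tau,\lambda)\ne J(\tilde w,\tilde\tau,\tilde\lambda)\quad\text{if }\lambda,\tilde\lambda>0\text{ and }|\tau-\tilde\tau|\ge\varepsilon/4.\tag{2}$$
Hence there is a Lipschitz $\psi:\mathbb R^n\to\mathbb R$ equal to $\pm1$ on $J(\{\pm\tau\ge\varepsilon/2,\ \lambda=\lambda_0\})$. Let $\Psi=(L,\psi)$. By (Rank) and the case assumption, $\Psi(J(R,0))$ is null. Choose $y$ outside it with $|y|_\infty<\min\{\varepsilon/4,1\}$. On each face $q_l=\pm\varepsilon$, the $l$th coordinate of $\Psi(J(q,\lambda_0))-y$ has the sign of $q_l$. So
$$\deg(\Psi\circ J(\cdot,\lambda_0),R,y)=1.$$

The solutions of $\Psi\circ J=y$ on the boundary of $R\times[0,\lambda_0]$ form two compact sets. On the first, $Z_+$, we have $\lambda=\lambda_0$ and $|\tau|<\varepsilon/2$. On the second, $Z_-$, we have $|\tau|=\varepsilon$ and $0<\lambda<\lambda_0$. By (2), there is a Lipschitz $\chi:\mathbb R^n\to\mathbb R$ equal to $\pm1$ on $J(Z_\pm)$. Choose $\lambda_1\in(0,\lambda_0)$ larger than every value of $\lambda$ on $Z_-$.

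We deform $(\Psi\circ J,\chi\circ J)$ in two steps. First move the last coordinate linearly to $\lambda-\lambda_1$, which has the same sign on $Z_\pm$. Then move the argument $\lambda$ of $\Psi\circ J$ linearly to $\lambda_0$. A boundary solution in the second step would have $\lambda=\lambda_1$ and $q\in\partial R$, and would give a point of $Z_-$ at height at least $\lambda_1$. So both steps avoid $(y,0)$ on the boundary, and $(\Psi,\chi)\circ J$ has degree one at $(y,0)$.

By (Rank), there is a point with $\lambda>0$ at which $\Gamma_{j+1}$ is differentiable and its derivative in $(q,\lambda)$ is injective. The kernel of $\Gamma_{j+1}'$ there is at most a line, on which the derivative of $\kappa=z_{j+1}-z_i$ is nonzero. So one of $z_i$ and $z_{j+1}$ has nonzero derivative on it. This proves $(P_{j+1})$. ∎

We turn to the construction. From here on, finite-dimensional spaces carry the maximum norm, and $C$ denotes constants that depend only on $m$. Let $P$ be the convex set of concave, 1-Lipschitz functions $u:D\to[-1,1]$, with the supremum norm. Define
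$$r(u,\pi)=\max u-u(\pi),\qquad Q_\rho=\{(u,\pi)\in P\times D:r(u,\pi)\le\rho\}.$$
The function $r$ is convex and 1-Lipschitz in $\pi$, and 2-Lipschitz in $u$. Set
$$e=3m-2,\qquad c=2e+m,\qquad n=2c+m=15M-23.$$

**Lemma 3.** *For $\rho\in(0,1]$ there is a $(C/\rho)$-Lipschitz map $\bar s_\rho:P\to D$ with $r(u,\bar s_\rho(u))\le\rho$.*

*Proof.* Let $\bar s_\rho(u)$ be the barycenter of the weight $(\rho-r(u,\cdot))_+$ on $D$. The bound on $r$ follows from convexity.

Let $\nu>0$ be the volume of $\{r(u,\cdot)\le2\rho\}$. Contracting this set by the factor $1/4$ toward a maximizer of $u$ shows that the total weight is at least $4^{-m}\nu\rho/2$. If $\|u-u'\|\le\rho/2$, both weights are supported in this set and differ by at most $2\|u-u'\|$. The normalized weights therefore differ by at most $C\|u-u'\|/\rho$ in $L^1$. For larger distances the Lipschitz bound is trivial. ∎

Fix 1-Lipschitz affine functions $\ell_1,\dots,\ell_e:D\to[0,1/2]$, any $m$ of which have independent linear parts. Scaled rows of a Vandermonde matrix will do. Then
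$$|\pi-\pi'|\le C\max_{i\in I}|\ell_i(\pi)-\ell_i(\pi')|\quad\text{whenever }|I|=m.\tag{3}$$
Write $\langle y\rangle$ for the distance from $y\in\mathbb R$ to the nearest integer. The next lemma supplies the guess.

**Lemma 4.** *There is a $C$-Lipschitz map $\theta:\mathbb R^e\to D$ such that $|\theta(y)-\pi|\le C\gamma$ whenever $\langle y_i-\ell_i(\pi)\rangle\le\gamma$ for at least $2m-1$ indices $i$.*

*Proof.* Say that $y$ *matches* $\pi$ if $y_i-\ell_i(\pi)\in\mathbb Z$ for at least $2m-1$ indices. Suppose $y$ matches $\pi$ and $y'$ matches $\pi'$. The two index sets share at least $2(2m-1)-e=m$ indices. At each of them,
$$|\ell_i(\pi)-\ell_i(\pi')|=\langle y_i-y_i'\rangle\le|y-y'|,$$
because the left side is at most $1/2$. By (3), matching defines a $C$-Lipschitz function on a subset of $\mathbb R^e$. Extend it coordinatewise to a Lipschitz function on $\mathbb R^e$, and project onto $D$. A vector $y$ as in the statement is within $\gamma$ of one that matches $\pi$. ∎

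Let $\Sigma\subset\mathbb R^n$ be the union of the convex hulls of all sets of at most $c+1$ points of $\mathbb Z^n$ with diameter at most 3. It is closed.

**Lemma 5.** *There is a linear $S:\mathbb R^m\to\mathbb R^n$ such that, for all $y,y'\in\Sigma$ and $\pi,\pi'\in D$,*
$$|\pi-\pi'|\le C\,|(y+S\pi)-(y'+S\pi')|.$$

*Proof.* The set $\Sigma-\Sigma$ is a locally finite union of polytopes of dimension at most $2c$. Within some distance $\varepsilon>0$ of the origin, it is therefore contained in finitely many linear subspaces of dimension at most $2c$. Since $n=2c+m$, there is an injective $S$ whose range meets each of them only at zero. Scale $S$ so that $S(D)$ has diameter at most $\varepsilon/2$.

If $|y-y'|\ge\varepsilon$, the norm on the right is at least $\varepsilon/2$. Otherwise it is at least the distance from $S(\pi-\pi')$ to one of the subspaces, which is at least $|\pi-\pi'|/C$. ∎

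A *state* consists of three maps
$$t^1:P\to\mathbb R^e,\qquad t^2:P\times D\to\mathbb R^e,\qquad g:P\to\mathbb R^n.$$
Here $g$ is the current report and $t^1,t^2$ are the bookkeeping coordinates. Write
$$T(u,\pi)=(t^1(u),t^2(u,\pi),\pi)\in\mathbb R^c.$$
The state has *type* $(\rho,\delta,\Lambda)$ if:

(a) $t^1$ and $t^2$ are $\Lambda$-Lipschitz in $u$, and $t^2$ is $(1/\rho)$-Lipschitz in $\pi$;

(b) on every connected $E\subseteq Q_\rho$ with $\operatorname{diam}T(E)\le\rho$, the values $g(u)$ have diameter at most $\delta$.

Property (b) says that, at the current precision, the report has only $c$ dimensions. The next lemma makes this literal.

**Lemma 6.** *For a state of type $(\rho,\delta,\Lambda)$, there is a map $H:Q_\rho\to\delta\Sigma$ with $|H(u,\pi)-g(u)|\le3\delta/2$ and the following property. If $q,q'$ lie in a connected $E\subseteq Q_\rho$ with $\operatorname{diam}T(E)\le\rho/4$, then*
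$$|H(q)-H(q')|\le C(\delta/\rho)\,|T(q)-T(q')|.\tag{4}$$

*Proof.* Take the standard triangulation of $\mathbb R^c$ with vertex set $(\rho/4)\mathbb Z^c$, and let $\varphi_v$ be the piecewise linear hat function at the vertex $v$. These functions sum to one, and at most $c+1$ are nonzero at any point. Each is $(C/\rho)$-Lipschitz and vanishes at distance more than $\rho/4$ from its vertex.

For each $v$ and each connected component of $\{q\in Q_\rho:|T(q)-v|\le\rho/2\}$, choose a point of $\delta\mathbb Z^n$ within $\delta/2$ of some value of $g$ on that component. By (b), it is within $3\delta/2$ of all these values. Let $z_v(q)$ be the point chosen for the component containing $q$, and put
$$H(q)=\sum_v\varphi_v(T(q))\,z_v(q).$$
For $q=(u,\pi)$, the points with nonzero weight are all within $3\delta/2$ of $g(u)$. So $H(q)\in\delta\Sigma$ and $|H(q)-g(u)|\le3\delta/2$.

Now take $q,q'\in E$ as in the statement. If $\varphi_v$ is nonzero at $T(q)$ or $T(q')$, then all of $T(E)$ is within $\rho/2$ of $v$, so $z_v$ is constant on $E$. Hence
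$$H(q)-H(q')=\sum_v\big(\varphi_v(T(q))-\varphi_v(T(q'))\big)\big(z_v(q)-g(u)\big),$$
with at most $2c+2$ nonzero terms. This gives (4). ∎

**Lemma 7.** *There are $C_1\ge1$ and $\bar\rho\in(0,1)$, depending only on $m$, with the following property. Given a state of type $(\rho,\delta,\Lambda)$ with $\rho\le\bar\rho$ and $\Lambda\ge1$, there are a map $s:P\to D$ and a state $(\hat t^1,\hat t^2,\hat g)$ of type $(\rho^2,\ C_1\rho\delta,\ C_1\Lambda\rho^{-4})$ such that:*

*(i) $r(u,s(u))\le\rho$ and $\hat g(u)\in\delta(\Sigma+Ss(u))$ for all $u$;*

*(ii) $|\hat g-g|\le C_1\delta$, and $\hat g$ is $C_1(\delta/\rho)\Lambda\rho^{-4}$-Lipschitz.*

*Proof.* Put $\gamma=\rho^2$.

*The policy.* Define the guess $\xi$, a rejection weight $\chi$, and the policy $s$ by
$$\xi(u)=\theta(t^1(u)/\gamma),\qquad \chi(u)=\min\{1,(2r(u,\xi(u))/\rho-1)_+\},\qquad s=(1-\chi)\xi+\chi\bar s_\rho.$$
If $\chi(u)<1$, then $r(u,\xi(u))<\rho$. So convexity gives $r(u,s(u))\le\rho$ for every $u$. Also,
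$$s(u)=\xi(u)\quad\text{whenever }r(u,\xi(u))\le\rho/2.\tag{5}$$
The map $\xi$ is $C\Lambda\rho^{-2}$-Lipschitz, so $s$ is $C\Lambda\rho^{-3}$-Lipschitz. By (a), $u\mapsto T(u,s(u))$ is $C\Lambda\rho^{-4}$-Lipschitz.

*The new state.* Let $b(y)=\min\{1,\langle y\rangle/\gamma\}$ and $y_i(u,\pi)=t^1_i(u)/\gamma-\ell_i(\pi)$. With $H$ from Lemma 6, define
$$\hat g(u)=H(u,s(u))+\delta Ss(u),$$
$$\hat t^1(u)=t^2(u,s(u)),$$
$$\hat t^2_i(u,\pi)=t^1_i(u)+b(y_i(u,\pi))\,\ell_i(s(u)),\qquad i=1,\dots,e.$$
The two sets of bookkeeping coordinates have exchanged roles, so that $\hat t^1$ does not depend on $\pi$.

Claim (i) and the bound on $|\hat g-g|$ are immediate. To bound the Lipschitz constant of $\hat g$, cut any segment in $P$ into pieces on which $T(u,s(u))$ has diameter at most $\rho/4$, and apply (4) to each. This proves (ii).

Since $b$ is $(1/\gamma)$-Lipschitz, $\hat t^2$ is $(1/\gamma)$-Lipschitz in $\pi$. Both $\hat t^1$ and $\hat t^2$ are $C\Lambda\rho^{-4}$-Lipschitz in $u$. This proves (a) for the new state.

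*Property (b).* Let $E\subseteq Q_\gamma$ be connected, and suppose $(\hat t^1,\hat t^2,\pi)$ varies by at most $\gamma$ on $E$.

First we show that $t^1$ varies little. Where $y_i$ is an integer, $b(y_i)=0$ and $\hat t^2_i=\gamma(y_i+\ell_i(\pi))$. If the interval $y_i(E)$ had length greater than 3, it would contain two integers differing by 2. The corresponding values of $\hat t^2_i$ would differ by at least $3\gamma/2$, a contradiction. Hence $t^1$ varies by at most $4\gamma$ on $E$.

Next we show that $s$ varies little. Each $(u,\pi)\in E$ is of one of two kinds.

- *We have $\langle y_i\rangle\le\gamma$ for at least $2m-1$ indices.* By Lemma 4, $|\xi(u)-\pi|\le C\gamma$. So $r(u,\xi(u))\le\gamma+C\gamma\le\rho/2$, provided $\bar\rho$ is small. By (5), $|s(u)-\pi|\le C\gamma$. The values of $s$ at all points of this kind have diameter at most $C\gamma$.

- *We have $b(y_i)=1$ for all $i$ in some set $I$ of $e-(2m-2)=m$ indices.* For $i\in I$, we then have $\ell_i(s(u))=\hat t^2_i(u,\pi)-t^1_i(u)$, and the right side varies by at most $5\gamma$ on $E$. By (3), the values of $s$ at all points of this kind with the same $I$ have diameter at most $C\gamma$.

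The values of $s$ on $E$ thus form a connected set covered by $1+\binom em$ sets of diameter at most $C\gamma$. So this set has diameter at most $C\gamma$.

Finally, $t^2(u,s(u))=\hat t^1(u)$ varies by at most $\gamma$ on $E$. The connected set
$$E^*=\{(u,s(u)):(u,\pi)\in E\}\subseteq Q_\rho$$
therefore has $\operatorname{diam}T(E^*)\le C\gamma\le\rho/4$, provided $\bar\rho$ is small. By (4), $\hat g$ varies on $E$ by at most $C(\delta/\rho)\gamma+C\delta\gamma\le C\rho\delta$. Taking $C_1$ large enough completes the proof. ∎

**Proof of Theorem 3 (Short Hölder Explanations Are Robustly Perfect)** Fix $\rho_0=\min\{\bar\rho,1/(2C_1)\}$, and put
$$\rho_j=\rho_0^{2^j},\qquad\delta_j=C_1^j\rho_j,\qquad\Lambda_j=C_1^j\rho_j^{-4}.$$
The state in which all maps are zero has type $(\rho_0,\delta_0,\Lambda_0)$. Iterating Lemma 7 gives states of type $(\rho_j,\delta_j,\Lambda_j)$, with reports $g_j$ and policies $s_j$. They satisfy
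$$r(u,s_j(u))\le\rho_j,\qquad g_{j+1}(u)\in\delta_j(\Sigma+Ss_j(u)),\qquad\operatorname{Lip}(g_j)\le C_1^{2j}\rho_j^{-4}.$$
Since $\delta_{j+1}\le\delta_j/2$, the $g_j$ converge uniformly to a bounded map $G:P\to\mathbb R^n$, with $|G-g_j|\le2C_1\delta_j$.

For $f=(X,Y)$, let
$$u_f=\frac{U_{\mathcal M}(f,\cdot)}{2m(1+\|Y\|)},\qquad\Gamma(f)=G(u_f).$$
As an infimum of affine functions, $u_f$ is concave, and the normalization puts it in $P$. Moreover $\|u_f-u_{f'}\|\le\|Y-Y'\|$.

*Continuity.* Let $d=\|u-u'\|\in(0,\rho_0^9)$, and take the first $j$ with $\rho_j\le d^{1/9}$. Then $\rho_j>d^{2/9}$, so
$$|G(u)-G(u')|\le4C_1^{j+1}\rho_j+C_1^{2j}\rho_j^{-4}d\le C\,C_1^{2j}d^{1/9}.$$
Since $2^j\le C\log(1/d)$, the factor $C_1^{2j}$ is at most a constant times a fixed power of $\log(1/d)$. So the right side is at most $Cd^{1/10}$. Larger distances are covered by the boundedness of $G$. This proves (ii).

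*Decisions.* For $z\in\mathbb R^n$, choose $(y,\pi)\in\Sigma\times D$ to minimize $|z-\delta_j(y+S\pi)|$, and let $\pi_j(z)$ be its second component. Suppose $|z-G(u)|\le\sigma$. Then $g_{j+1}(u)$ is within $\sigma+2C_1\delta_{j+1}$ of $z$, so Lemma 5 gives
$$|\pi_j(z)-s_j(u)|\le C(\sigma+\delta_{j+1})/\delta_j.$$
Consequently,
$$r(u,\pi_j(z))\le C(\rho_j+\sigma/\rho_j).\tag{6}$$

Let $\alpha(z)$ be a cluster point of the sequence $\pi_j(z)$. It depends only on $z$. By (6) with $\sigma=0$, it maximizes every $u$ with $G(u)=z$. This proves (i).

For $0<\sigma<\rho_0^3$, let $\alpha_\sigma=\pi_j$ for the first $j$ with $\rho_j\le\sigma^{1/3}$. Then $\rho_j>\sigma^{2/3}$, and the right side of (6) is at most $C\sigma^{1/3}$. For larger $\sigma$, any rule satisfies this bound because $r\le2$. Undoing the normalization proves (iii).

*Length.* Every set of priors satisfies (1) with $k=1$ and $h_1=1$. Lemma 2 with $j=0$ requires only continuity of the explainer. It gives a Lipschitz map from the explainer's range space to $\mathbb R^m$ whose image has interior. So a continuous robustly perfect explainer has length at least $m=M-1$. ∎

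**Proof of Proposition 2** Let $\Gamma$ have length $n$. Fix $X$ and disjoint nonempty open sets $O_0,\dots,O_n\subset\mathcal X$. Each $X^{-1}(O_i)$ is open and nonempty. So there is $p>0$ such that each has probability at least $p$ under some prior.

Fix $B>0$. For $y\in\mathbb R^{n+1}$ with $|y|_\infty=B$, define $Y^y$ as follows. On $X^{-1}(O_i)$, action 1 pays $\min\{y_i,0\}$ and every other action pays $\min\{-y_i,0\}$. Elsewhere all actions pay zero. The optimal targeted payoff is zero.

By the Borsuk–Ulam theorem, $\Gamma(X,Y^y)=\Gamma(X,Y^{-y})$ for some such $y$. The DM uses the same policy $\pi$ at both DGPs. Choose $i$ with $|y_i|=B$. Then $\pi(X)\cdot(Y^y+Y^{-y})$ equals $-B$ on $X^{-1}(O_i)$ and is nonpositive elsewhere. Her loss at one of the two DGPs is therefore at least $pB/2$, and $B$ is arbitrary. ∎
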